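# DEEP TRANSFORMERS AS COVARIANCE READOUTS: A LINEAR BARRIER FOR BOUNDED-NORM IN-CONTEXT LEARNING ON RANDOMLY ORIENTED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a long context, a softmax attention head reads out the covariance of its inputs, provided they are elliptical. This says little about a deep transformer, whose MLPs destroy elliptical symmetry and can move higher moments of the context into hidden covariances. We show that in high dimension the entire network is nevertheless a covariance readout. Let the tokens be a Lipschitz image of a Gaussian in $\mathbb R^d$, with arbitrary covariance and uniformly random orientation. Take any fixed-depth softmax transformer without positional encoding, of width $d^{2-\Omega(1)}$, whose Lipschitz constants and number of heads are $d^{o(1)}$. In the long-context limit, up to vanishing mean-square error per dimension, its output depends on the context only through the mean, the covariance, and two bias vectors per head. Two consequences follow. (i) These transformers cannot beat the best affine predictor at in-context denoising, or at learning a randomly oriented two-layer network with $d$ outputs. For a noiseless ReLU teacher, their optimal risk tends to $1/4-1/(2\pi)$. (ii) The barrier can be broken by weights of norm $d^\alpha$, for any $\alpha>0$, and by bounded weights at depth $O(\log\log d)$ and width $d^{1+\alpha}$.

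## 1 INTRODUCTION

A transformer keeps its whole context in memory, and in-context learning (ICL) is its ability to turn that context into a predictor. Which properties of the context can the predictor use?

Anonymous (2026) proposes that attention summarizes a long context by its mean and covariance and forgets the rest. That work proves the claim for one head with elliptical inputs, and extends it to several layers by assuming that every layer's input is elliptical.

Two obstacles separate this from a statement about transformers. First, elliptical symmetry does not survive an MLP. Second, even if every head reads a covariance, it is the covariance of *nonlinear features*, which can encode any moment of the data. These features are themselves adapted to the context by earlier layers. A stack of covariance readouts might therefore learn nonlinear structure one layer at a time.

We prove that this does not happen for concentrated, randomly oriented contexts in high dimension. Let $f_P$ be the long-context map of a transformer of depth $L$ and width $m$, with Lipschitz constants and number of heads at most $\Lambda$, on a context with law $P$. With high probability over the orientation,

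$$\frac1{\sqrt d}\big\|f_P-f^{\rm cov}_{\mu,\Sigma,b}\big\|_{L^2(P)}\le\Lambda^{C^L}\Big(\frac{m\log m}{d^2}\Big)^{c}$$

whenever $m\log m\ll d^2$. The network $f^{\rm cov}_{\mu,\Sigma,b}$ has affine heads and never sees the context. It is built from the Gaussian law with the mean $\mu$ and covariance $\Sigma$ of the raw tokens, and from a list $b$ of bias vectors.

Our contributions are the following.

- **A covariance readout for the whole network.** We prove the bound above for arbitrary Lipschitz MLPs, with no distributional assumption on hidden states or weights (Theorem 3.4).
- **A linear barrier for ICL.** On these contexts, transformers of fixed depth, subquadratic width and subpolynomial norm do not beat affine prediction in risk per dimension. This determines their limiting optimal risk on two-layer teachers with $d$ outputs (Theorem 4.1, Corollary 4.2).
- **Matching thresholds.** The restrictions on norm and depth are of the right order (Proposition 5.1).

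## 2 RELATED WORK

**Attention as a covariance readout.** Boursier & Boyer (2025) obtain the affine long-context limit for Gaussian tokens, and Castin et al. (2025) use the fact that attention-only dynamics preserve Gaussian laws. Anonymous (2026) treats elliptical, dependent tokens; see also Xu & Fang (2026). These readouts rely on the symmetry of each head's input. Ours needs no such symmetry and refers to the covariance of the raw context at every depth.

**Gaussian equivalence.** Nonlinear random features often behave like Gaussian ones (El Karoui, 2010; Hu & Lu, 2023), and Hayase & Karakida (2026) prove such an equivalence for a random-matrix model of multi-head attention. Our data model follows Seddik et al. (2020). Comparing two independent samples through their overlap goes back to Diaconis & Freedman (1984) and Hall & Li (1993). Hiding non-Gaussian structure by moment matching and random rotation is the idea behind the statistical-query bounds of Diakonikolas et al. (2017). The difficulty here is that the features are chosen by a deep network that has already read the context.

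**Nonlinear ICL.** Transformers can run kernel gradient descent (Cheng et al., 2024), attain nonparametric rates (Ching et al., 2026), and learn low-dimensional targets (Oko et al., 2024). The depth lower bounds of Gatmiry et al. (2024) concern linear regression with linear or ReLU attention and no MLPs. Ghorbani et al. (2021) show that subquadratically many *fixed* random features fit only linear functions. We obtain a comparable barrier for deep softmax transformers, whose features adapt. Our bias vectors are reminiscent of the task vectors observed by Hendel et al. (2023), and we borrow their term.

## 3 DEEP TRANSFORMERS AS COVARIANCE READOUTS

Section 3.1 defines the architecture and its long-context limit. Section 3.2 treats one head, and Section 3.3 states the main theorem.

**Notation.** A token is a matrix in $\mathbb R^{d\times p}$, also viewed as a vector in $\mathbb R^{dp}$. The number of columns is fixed: $p=1$ describes unstructured tokens and $p=2$ describes input–output pairs. Constants $C,c>0$ depend only on $p$. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For a random vector, $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ and $\sigma(X)=\|\operatorname{Cov}X\|_{\rm op}^{1/2}$. Throughout, $\Lambda\ge2$ and $m\ge d\ge3$.

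### 3.1 Transformers in the Long-Context Regime

**Architecture.** An $(L,m,\Lambda)$-*transformer* embeds context tokens into $\mathbb R^m$ by a map $E$, and the query token by a map $\tilde E$. Each of its $L$ layers has $H\le\Lambda$ heads. A head with maps $Q,K,V:\mathbb R^m\to\mathbb R^m$ sends a state $h$ to

$$a=\sqrt m\;\frac{\sum_j e^{\langle Q(h),K(h_j)\rangle/\sqrt m}\,V(h_j)}{\sum_j e^{\langle Q(h),K(h_j)\rangle/\sqrt m}},\tag{1}$$

where the $h_j$ are the states it attends to. The layer then replaces $h$ by $\Phi(h,a_1,\dots,a_H)$. The maps $E,\tilde E,Q,K,V,\Phi$ are $\Lambda$-Lipschitz, and $Q,K,V$ take values of norm at most $\Lambda\sqrt m$. They are otherwise arbitrary and may differ between heads and layers. There is no positional encoding.

This covers residual connections, layer normalization with a positive stabilizer, and MLPs of any hidden size with Lipschitz activations and bounded spectral norms. The prefactor $\sqrt m$ only enlarges the class, since $V$ can be scaled down. It is the gain used in the gradient-descent construction of Anonymous (2026, Proposition 4.1).

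**The limit.** Given a token law $P$, replace both sums in (1) by expectations over a context token drawn from $P$, layer by layer. Every state is then a function of its own token. Let $f_P(e)$ be the final state of the query token $e$.

**Lemma 3.1** (Long-context limit). *Let the context consist of the first $T$ terms of a stationary ergodic sequence with marginal $P$. Under causal or bidirectional attention, the final state of a fixed appended query $e$ converges almost surely to $f_P(e)$ as $T\to\infty$.*

The proof is in §A.1. All later results concern $f_P$.

### 3.2 Readout without Elliptical Symmetry

A random vector is $\Lambda$-*concentrated* if it is a $\Lambda$-Lipschitz function of a standard Gaussian vector of any dimension. Unlike elliptical symmetry, this property survives an MLP, with a larger constant.

**Proposition 3.2** (Dimension-free readout). *Let $q,k,v\in\mathbb R^m$ be $\lambda$-Lipschitz functions of a standard Gaussian vector, with $\lambda\ge1$ and $\|q\|\le\lambda\sqrt m$. Set*

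$$\mathcal A(u)=\sqrt m\,\frac{\mathbb E[v\,e^{\langle u,k\rangle/\sqrt m}]}{\mathbb E[e^{\langle u,k\rangle/\sqrt m}]}.$$

*Then $\mathcal A$ is $4\lambda^6$-Lipschitz on the ball of radius $\lambda\sqrt m$, and*

$$\big\|\mathcal A(q)-\mathbb E\mathcal A(q)-\operatorname{Cov}(v,k)(q-\mathbb Eq)\big\|_2\le3\lambda^7.\tag{2}$$

The readout can have norm of order $\sqrt d$, while the error does not depend on the dimension. The proof is in §A.2.

### 3.3 Reduction to the Covariance of the Context

**Assumption 3.3** (Concentrated, randomly oriented contexts). *The token law $P$ is the law of $\mu+Rz$ given $R$, where $\|\mu\|\le\Lambda\sqrt d$ and:*

(a) *$z\in\mathbb R^{d\times p}$ is centered and $\Lambda$-concentrated.*

(b) *The matrices $\mathbb E[z_az_{a'}^\top]$ formed from the columns of $z$ are diagonal in a common orthonormal basis. For $p=1$ this always holds.*

(c) *$R$ is uniform on $SO(d)$. It is drawn once per context, after the transformer is fixed.*

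Condition (c) expresses that the relevant directions must be learned in context. The weights may depend on the law of $z$ in any way, so they may be trained on this very family of tasks.

**Covariance network.** Given a transformer, a mean $\mu$ and a covariance $\Sigma$, keep all tokenwise maps and replace each head by

$$a=b+\operatorname{Cov}_{N(\mu,\Sigma)}(v,k)\,q.\tag{3}$$

Here $q,k,v$ are the head's query, key and value in the new network, regarded as functions of the token. The covariance is computed for a context token with law $N(\mu,\Sigma)$. Each head has one bias $b\in\mathbb R^m$ for context tokens and one for the query token. We call these biases *task vectors*, and write $f^{\rm cov}_{\mu,\Sigma,b}(e)$ for the final state of the query.

**Theorem 3.4** (Deep covariance readout). *Fix an $(L,m,\Lambda)$-transformer and $s\ge1$. Set*

$$\zeta=\frac{m\log m+s}{d^2},\qquad \mathrm{Err}=\Lambda^{C^L}\zeta^{\,c},$$

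*and suppose $\zeta\le1$. Under Assumption 3.3, the following holds with probability at least $1-e^{-s}$ over $R$. For every admissible $\mu$ there are task vectors $b$ such that, with $\Sigma$ the covariance of $P$,*

$$\frac1d\,\mathbb E_{e\sim P}\big\|f_P(e)-f^{\rm cov}_{\mu,\Sigma,b}(e)\big\|^2\le\mathrm{Err}^2.\tag{4}$$

For $s=d$, the error tends to zero whenever

$$m\le d^{2-\alpha}\ \text{ for a fixed }\alpha>0,\qquad C^L\log\Lambda=o(\log d).\tag{5}$$

This includes fixed depth with $\Lambda=d^{o(1)}$, and bounded $\Lambda$ with $L\le c\log\log d$. In this regime the higher moments of the context act only through the task vectors, which have $d^{2-\Omega(1)}$ coordinates in total. The proof is in §A.3 and §A.4.

**Remark 3.5** (Adapting the weights). *Apply the theorem with $2s$ in place of $s$ and take a union bound. It then holds even if the transformer is selected, after $R$ is revealed, from a fixed list of $e^s$ candidates. Thus $d^{2-\alpha}$ bits of arbitrary test-time adaptation do not affect this result or the next.*

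## 4 APPLICATION I: A LINEAR BARRIER FOR IN-CONTEXT LEARNING

Section 4.1 shows that task vectors cannot make up for the missing moments. Section 4.2 evaluates the bound on two tasks.

### 4.1 Affine Prediction Cannot Be Beaten

Fix linear maps $A$ and $B$ with $\|B\|_{\rm op}\le\Lambda$. The context consists of complete tokens. For a fresh token $e\sim P$, the query embedding depends only on $Ae$, and the target is $Be$. The prediction $\hat y$ is a fixed block of coordinates of $f_P(e)$. Define

$$\mathrm{Risk}=\frac1d\,\mathbb E_P\|\hat y-Be\|^2,\qquad \mathrm{Risk}_{\rm lin}=\min_{W,w}\frac1d\,\mathbb E_P\|WAe+w-Be\|^2.$$

**Theorem 4.1** (Linear barrier). *Under the hypotheses of Theorem 3.4, with probability at least $1-e^{-s}$ and for every admissible $\mu$,*

$$\sqrt{\mathrm{Risk}}\ \ge\ \sqrt{\mathrm{Risk}_{\rm lin}}-\mathrm{Err}.$$

The proof is in §B.1.

### 4.2 Regression and Denoising

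**Two-layer teachers.** Fix a Lipschitz function $\varphi$, applied coordinatewise. A task consists of independent uniform $O,U\in SO(d)$. The demonstrations are pairs

$$x\sim N(0,I_d),\qquad y=U\varphi(O^\top x),\tag{6}$$

and the query is a fresh $x$. The labels are noiseless, so the context law determines the teacher and the Bayes risk is zero.

**Corollary 4.2** (Optimal risk). *Let $d\to\infty$ under (5), with $L\ge2$, $m\ge4d$, and $\Lambda$ at least a constant depending on $\varphi$. Then, with $g\sim N(0,1)$,*

$$\inf_{(L,m,\Lambda)\text{-transformers}}\mathbb E_{O,U}\,\mathrm{Risk}\ \longrightarrow\ \operatorname{Var}\varphi(g)-\big(\mathbb E\,g\varphi(g)\big)^2.$$

*For the ReLU, the limit is $1/4-1/(2\pi)$.*

The limit is attained by one gradient-descent step for linear regression, together with an intercept. Within (5), no additional layers, heads or MLPs improve on it. The proof is in §B.2.

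**Denoising.** Let $z=(x,\xi)$, where $x$ is any centered concentrated vector with covariance $\Sigma_x$, and $\xi\sim N(0,\tau^2I_d)$ is independent noise with $\tau>0$ fixed. Assumption 3.3(b) holds. The query is the sum of the two columns of a token, and the target is the first column. Under (5), Theorem 4.1 bounds the root risk from below, up to $o(1)$, by that of the Wiener filter, whose risk is

$$\frac1d\operatorname{tr}\big(\tau^2\Sigma_x(\Sigma_x+\tau^2I)^{-1}\big).$$

## 5 APPLICATION II: THE COST OF READING HIGHER MOMENTS

We now show that the conditions on norm and depth in (5) are real thresholds. Take $\varphi=\cos$ in (6). The linear barrier is then $(1-e^{-1})^2/2\approx0.200$.

**Proposition 5.1** (Breaking the barrier). *Fix $\alpha\in(0,1)$. In each of the following classes there are transformers whose risk on this task tends to $(1-e^{-1})^2/2-e^{-1}/2\approx0.016$, uniformly in $O$ and $U$:*

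(a) *depth $2+\lceil1/\alpha\rceil$, width $4d$, and $\Lambda=d^\alpha$;*

(b) *depth $O(\log\log d)$, width $\lceil d^{1+\alpha}\rceil$, and $\Lambda=O(1)$.*

At constant depth and linear width, polynomially large weights are therefore necessary and sufficient to beat linear regression on this task by a constant. With bounded weights and width $d^{1+\alpha}$, the depth required is $\Theta(\log\log d)$. The proof is in §C.

## 6 CONCLUSION

On concentrated, randomly oriented contexts, a transformer satisfying (5) summarizes its context by a mean, a covariance and a few task vectors. Its risk is then no better than that of affine prediction.

The scope has three main limits. The context length tends to infinity before the dimension. Errors are normalized by $d$, so the results do not constrain a single scalar output. Finally, contexts with widely separated clusters are not concentrated and are not covered.

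# Appendix

## A PROOFS OF SECTION 3

We use three standard Gaussian inequalities (Bakry et al., 2014). For a standard Gaussian vector $g$ with law $\gamma_0$, a locally Lipschitz function $F$, and a law $\nu$ with locally Lipschitz log-density,

$$\operatorname{Var}F(g)\le\mathbb E\|\nabla F\|^2,\qquad \|F-\mathbb EF\|_{L^4}\le C\|\nabla F\|_{L^4},\qquad W_2(\nu,\gamma_0)^2\le\mathbb E_\nu\Big\|\nabla\log\frac{d\nu}{d\gamma_0}\Big\|^2.\tag{7}$$

The first is the Poincaré inequality. It gives $\sigma(X)\le\lambda$ for $\lambda$-concentrated $X$. The last combines Talagrand's inequality with the log-Sobolev inequality.

Cauchy–Schwarz gives

$$\|\operatorname{Cov}(X,Y)\|_{\rm op}\le\sigma(X)\sigma(Y),\qquad \|\operatorname{Cov}(X,Y)\|_F\le\|X\|_2\,\sigma(Y),\qquad \|\operatorname{Cov}(X,Y)\|_*\le\|X\|_2\|Y\|_2.$$

For a deterministic matrix $M$ we also have $\|M(X-\mathbb EX)\|_2\le\|M\|_F\,\sigma(X)$. By bilinearity,

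$$\|\operatorname{Cov}(X,Y)-\operatorname{Cov}(X',Y')\|_F\le\|X-X'\|_2\,\sigma(Y)+\sigma(X')\,\|Y-Y'\|_2.\tag{8}$$

### A.1 Proof of Lemma 3.1

We follow the argument of Anonymous (2026, Appendix D). Queries, keys and values lie in a compact ball. Hence the summands in (1) are bounded and Lipschitz, and the averaged denominator is bounded below.

Evaluate a head on the limiting states of the first $i$ tokens. By Birkhoff's theorem and equicontinuity, it differs from its population version by some $\epsilon_i\to0$ almost surely, uniformly in the query vector.

At a position that attends to $i$ context tokens, the error after a layer is therefore at most a constant times the sum of four terms: its previous error, the average previous error of those tokens, $\epsilon_i$, and $1/i$. The last term accounts for including the query token. Induction over layers and Cesàro averaging show that both the average context error and the query's error tend to zero. □

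### A.2 Proof of Proposition 3.2

Let $\|u\|\le\lambda\sqrt m$, and let $\nu$ be the law of the underlying Gaussian vector tilted by $e^{\langle u,k\rangle/\sqrt m}$. Differentiation gives $\nabla\mathcal A(u)=\operatorname{Cov}_\nu(v,k)$.

The log-density of the tilt is $\lambda^2$-Lipschitz, so $W_2(\nu,\gamma_0)\le\lambda^2$ by (7). Under an optimal coupling, the tilted pair is $(v+v',k+k')$ with $\|v'\|_2,\|k'\|_2\le\lambda^3$. Hence

$$\|\nabla\mathcal A(u)-\operatorname{Cov}(v,k)\|_F\le\|v'\|_2\sigma(k)+\sigma(v)\|k'\|_2+\|v'\|_2\|k'\|_2\le3\lambda^6.$$

Since $\|\operatorname{Cov}(v,k)\|_{\rm op}\le\lambda^2$, the Lipschitz bound follows. As a function of the Gaussian vector, $\mathcal A(q)-\operatorname{Cov}(v,k)q$ has a Jacobian of Frobenius norm at most $3\lambda^7$. Summing the Poincaré inequality over coordinates proves (2). □

### A.3 Fixed Features Do Not See Higher Moments

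Split the $d$ rows into blocks of sizes $n_j\ge d/\kappa$, and let $G=\prod_jSO(n_j)$ act blockwise on $\mathbb R^{d\times p}$ from the left. Let $\gamma=N(0,S)$ have independent rows, identically distributed within each block, with $\|S\|_{\rm op}\le\Lambda^2$. Then $S$ commutes with $G$.

**Lemma A.1.** *Let $z$ be centered and $\Lambda$-concentrated, with covariance $\Sigma_0$ satisfying $\|\Sigma_0^{1/2}-S^{1/2}\|_F\le\delta\sqrt d$. Let $v,k$ be 1-Lipschitz maps into Euclidean spaces of any dimension. For uniform $R\in G$, with probability at least $1-e^{-s}$,*

$$\|\mathbb E_zv(Rz)-\mathbb E_\gamma v\|+\|\operatorname{Cov}_z(v(Rz),k(Rz))-\operatorname{Cov}_\gamma(v,k)\|_F\le\Lambda^C\Big(\sqrt\delta+\kappa^C\Big(d^{-c}+\frac{\sqrt s}{d}\Big)\Big)\sqrt d.\tag{9}$$

*Proof.* The left side is always at most $C\Lambda^2\sqrt d$. If some $n_j\le2p$, then $\kappa\ge d/(2p)$ and the claim is trivial. So assume all $n_j>2p$. We may also assume $\mathbb E_\gamma v=0$ and $\mathbb E_\gamma k=0$.

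Fix $\varepsilon\in(0,1)$ and put $t=\sqrt{1-\varepsilon^2}$. In this proof, $\lesssim$ hides factors $(\Lambda\kappa/\varepsilon)^C$. There are at most $\kappa$ blocks.

**Step 1: a nearby law whose rotation average is Gaussian.** Let $g^1,g^2,g^3$ be independent standard Gaussian tokens, and set

$$w=(\Sigma_0+\varepsilon^2I)^{-1/2}(z+\varepsilon g^1).$$

This vector is centered, has identity covariance, and is $(2\Lambda/\varepsilon)$-concentrated. Moreover,

$$\|S^{1/2}w-z\|_2\le(\delta+C\varepsilon)\sqrt d.$$

Write the $j$th block in polar form, $w_j=X_j(w_j^\top w_j)^{1/2}$, where $X_j\in\mathbb R^{n_j\times p}$ has orthonormal columns. Set $N_j=\sqrt{n_j}X_j-w_j$. Then

$$\|N_j\|_F\le n_j^{-1/2}\|w_j^\top w_j-n_jI\|_F.$$

The entries of $w_j^\top w_j-n_jI$ are centered, with $L^4$ norms $\lesssim\sqrt d$ by (7). Thus

$$\mathbb E\|N_j\|_F^4\lesssim1.\tag{10}$$

The same estimate applies to $\Gamma_j-\sqrt{n_j}I$, where $\Gamma_j=((g^2_j)^\top g^2_j)^{1/2}$. Write $X\Gamma$ for the token with blocks $X_j\Gamma_j$, and define

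$$w^*=tX\Gamma+\varepsilon g^3,\qquad z^*=S^{1/2}w^*.$$

Then $\|z^*\|_2\le C\Lambda\sqrt d$ and

$$\Delta:=\|z^*-z\|_2\le(\delta+C\Lambda\varepsilon)\sqrt d+(\Lambda\kappa/\varepsilon)^C.\tag{11}$$

When $R$ is averaged out, $RX$ is a tuple of independent uniform frames, independent of $\Gamma$. Hence $Rw^*$ is exactly standard Gaussian.

**Step 2: moments of the overlap.** Let $X'$ be an independent copy of $X$, and let $\rho=(X_j^\top X_j')_j$, viewed as a vector. We claim that

$$\mathbb E\|\rho\|^3\lesssim d^{-3/2},\qquad\|\mathbb E\rho\|\lesssim d^{-2},\qquad\|\mathbb E\rho\rho^\top-\Omega\|_F\lesssim d^{-3/2},\tag{12}$$

where $\Omega$ is diagonal with entry $1/n_j$ on the coordinates of block $j$.

For the first bound, expand $n_j\rho_j=(w_j+N_j)^\top(w_j'+N_j')$. Given $w'$, the entries of $w_j^\top w_j'$ are centered linear functions of $w$, so their $L^4$ norms are $\lesssim\sqrt d$ by (7). The other terms obey the same bound by (10) and independence.

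For the second bound, let $M_j=w_j^\top w_j/n_j$. On the event $\|M_j-I\|_{\rm op}\le1/2$ we have $N_j=w_j(M_j^{-1/2}-I)$, and the second factor, restricted to this event, has $L^2$ norm $\lesssim d^{-1/2}$. Identity covariance gives $\|\mathbb E[w\phi]\|\le\|\phi\|_2$ for every scalar $\phi$. So this event contributes $\lesssim d^{-1/2}$ to $\|\mathbb EN_j\|_F$. Its complement has probability $\lesssim1/d$, and also contributes $\lesssim d^{-1/2}$ by (10). Since $\mathbb Ew=0$, we get $\|\mathbb EX_j\|_F\lesssim1/d$. Now use $\mathbb E\rho_j=(\mathbb EX_j)^\top\mathbb EX_j$.

For the third bound, write $X_{ja}$ for the columns of $X_j$. By independence,

$$\mathbb E[\rho_{j,ab}\,\rho_{j',a'b'}]=\big\langle\mathbb E[X_{ja}X_{j'a'}^\top],\ \mathbb E[X_{jb}X_{j'b'}^\top]\big\rangle_F.$$

By (10) and the bound on $\mathbb E[w\phi]$, the matrix $\sqrt{n_jn_{j'}}\,\mathbb E[X_{ja}X_{j'a'}^\top]$ is within Frobenius distance $\lesssim1$ of $\mathbb E[w_{ja}w_{j'a'}^\top]$. The latter is $I$ if $(j,a)=(j',a')$ and zero otherwise. This proves (12).

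**Step 3: two samples interact smoothly through their overlap.** Let $f$ be a continuous vector-valued function of polynomial growth. Write $\|f\|$ for its standard Gaussian $L^2$ norm and $\bar f$ for its standard Gaussian mean. We claim that

$$\mathbb E_R\big\|\mathbb E_{w^*}f(Rw^*)-\bar f\big\|^2\lesssim\|f\|^2d^{-3/2}.\tag{13}$$

For a tuple of frames $Y$, set $F(Y)=\mathbb Ef(tY\Gamma+\varepsilon g^3)$. Let $f_l$ be the degree-$l$ Hermite component of $f$, and set $F_l(Y)=\mathbb E_\Gamma f_l(Y\Gamma)$. Each $F_l$ is a polynomial of degree at most $l$. For uniform $Y$, Jensen's inequality bounds the $L^2$ norms of $F$ and $F_l$ by $\|f\|$. Mehler's formula gives $F=\sum_lt^lF_l$ in $L^2$.

Let $[Y_j,Y_j^\perp]$ be independent uniform $n_j\times2p$ frames. For a tuple $\theta$ of $p\times p$ matrices, define

$$Y_j^\theta=[Y_j,Y_j^\perp]\exp\begin{pmatrix}0&\theta_j\\-\theta_j^\top&0\end{pmatrix}\begin{pmatrix}0\\I\end{pmatrix},\qquad\psi(\theta)=\mathbb E\langle F(Y),F(Y^\theta)\rangle.$$

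The tuple $Y^\theta$ is uniform, and $Y_j^\top Y_j^\theta=\sin\theta_j$, where the sine acts on singular values.

Since $n_j>2p$, the group $SO(n_j)$ acts transitively on pairs of frames with a given overlap. So, given $X$ and $X'$, the pair $(RX,RX')$ has the law of $(Y,Y^\theta)$ with $\theta=\arcsin\rho$. Therefore

$$\mathbb E_R\|\mathbb E_{w^*}f(Rw^*)\|^2=\mathbb E\,\psi(\arcsin\rho).$$

Let $\rho^0$ be the overlap of two independent uniform tuples. The same identity gives $\|\bar f\|^2=\mathbb E\,\psi(\arcsin\rho^0)$. By Step 1, the average of $\mathbb E_{w^*}f(Rw^*)$ over $R$ is $\bar f$. Hence the left side of (13) equals

$$\mathbb E\,\psi(\arcsin\rho)-\mathbb E\,\psi(\arcsin\rho^0).\tag{14}$$

Write $\psi=\sum_lt^l\psi_l$ with $\psi_l(\theta)=\mathbb E\langle F(Y),F_l(Y^\theta)\rangle$. Each $\psi_l$ is smooth and bounded by $\|f\|^2$. For fixed $\theta$, the function $u\mapsto\psi_l(u\theta)$ is a finite sum of complex exponentials with real frequencies of size at most $l\|\theta\|$.

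Bernstein's inequality states that differentiating an entire function of exponential type $\beta$, bounded on $\mathbb R$, multiplies its supremum on $\mathbb R$ by at most $\beta$ (Boas, 1954, Chapter 11). So the $i$th derivative of $u\mapsto\psi_l(u\theta)$ is at most $(l\|\theta\|)^i\|f\|^2$.

Since $\sum_lt^ll^3\le C\varepsilon^{-8}$, Taylor's formula yields

$$\psi(\theta)=\psi(0)+\mathcal L(\theta)+\mathcal Q(\theta)+\mathcal R(\theta).$$

Here $\mathcal L$ is linear and $\mathcal Q$ is quadratic, both with coefficients $\lesssim\|f\|^2$, and $|\mathcal R(\theta)|\lesssim\|f\|^2\|\theta\|^3$.

We have $\|\arcsin\rho-\rho\|\le C\|\rho\|^3$ and $\|\rho\|\lesssim1$. Thus $\psi(\arcsin\rho)$ equals $\psi(0)+\mathcal L(\rho)+\mathcal Q(\rho)$ up to an error $\lesssim\|f\|^2\|\rho\|^3$. The estimates (12) also hold for $\rho^0$, which is the case of Gaussian $w$. Substituting them into (14) proves (13).

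**Step 4: returning to $z$.** Apply (13) to $v$, $k$ and $vk^\top$, each composed with $S^{1/2}$. Their squared norms are $\lesssim d$, $\lesssim d$ and $\lesssim d^2$. With

$$D_2=\operatorname{Cov}(v(Rz^*),k(Rz^*))-\operatorname{Cov}_\gamma(v,k),$$

we obtain

$$\mathbb E_R\|\mathbb E_{z^*}v(Rz^*)\|+\mathbb E_R\|D_2\|_F\lesssim d^{1/4}.$$

Let $D$ be the covariance difference in (9), and put $D_1=D-D_2$. Then $\|D\|_{\rm op}\le2\Lambda^2$. The nuclear-norm bound for covariances gives $\|D_1\|_*\le C\Lambda\sqrt d\,\Delta$. From

$$\|D\|_F^2\le\|D\|_{\rm op}\|D_1\|_*+\|D\|_F\|D_2\|_F$$

we get

$$\|D\|_F\le C(\Lambda^3\sqrt d\,\Delta)^{1/2}+\|D_2\|_F.$$

The means of $v(Rz)$ and $v(Rz^*)$ differ by at most $\Delta\le C(\Lambda\sqrt d\,\Delta)^{1/2}$. Take $\varepsilon$ to be a sufficiently small negative power of $d$ and use (11). The expectation of the left side of (9) is then at most $\Lambda^C(\sqrt\delta+\kappa^Cd^{-c})\sqrt d$.

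**Step 5: concentration.** We have $\|Rz-R'z\|_2\le C\Lambda\|R-R'\|_F$. By (8), the left side of (9) is a $C\Lambda^2$-Lipschitz function of $R$.

A $\beta$-Lipschitz function on $\prod_jSO(n_j)$, with the Frobenius metric, exceeds its mean by $u$ with probability at most $\exp(-(n-2)u^2/(24\beta^2))$, where $n=\min_jn_j$ (Meckes, 2019, Theorem 5.17). Taking $u=C\Lambda^2\sqrt{\kappa s/d}$ proves (9). □

### A.4 Proof of Theorem 3.4

Here $\lesssim$ hides factors $\Lambda^{C^L}$. Lemma A.1 requires features that are fixed before the rotation is drawn. We construct a finite list of such features and show that the transformer stays close to the list.

**Step 1: rotations that nearly preserve the covariance.** Work in the basis of Assumption 3.3(b). The rows of $z$ are uncorrelated, with $p\times p$ covariances $S_1,\dots,S_d$. The entries of each $S_i^{1/2}$ lie in $[-\Lambda,\Lambda]$.

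For an integer $J\ge1$, partition this cube of matrices into $J^{p^2}$ equal cells. Group the rows by cell, and choose a representative row in each group. Then merge every group with fewer than $d/J^{p^2+2}$ rows into the largest group. At most $d/J^2$ rows are moved. Let $S$ assign to each row the covariance of its group's representative. This gives the setting of Lemma A.1, with

$$\delta\le C\Lambda/J,\qquad\kappa=J^{p^2+2}.$$

A uniform element of $SO(d)$ has the law of $R_0R$, where $R_0\in SO(d)$ and $R\in G$ are independent and uniform. Condition on $R_0$, and absorb it into the embeddings and $\mu$.

From now on, all states are functions of the centered token. We write $P$ for the law of $Rz$, and $\gamma_R$ for the centered Gaussian law with the same covariance. The law $\gamma=N(0,S)$ does not depend on $R$.

**Step 2: reference networks.** Fix 1-nets of the ball of radius $\Lambda\sqrt d$ in token space and of the ball of radius $\Lambda m$ in $\mathbb R^m$. Every head output in (1) lies in the second ball.

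A *reference network* is specified by a point $\hat\mu$ of the first net and two points of the second net for each head, one for context tokens and one for the query. It embeds a centered token $u$ as $E(\hat\mu+u)$ or $\tilde E(\hat\mu+u)$. Its heads output

$$\hat a=\hat b+\hat C(\hat q-\mathbb E_\gamma\hat q),\qquad\hat C=\operatorname{Cov}_\gamma(\hat v,\hat k),$$

where $\hat b$ is the chosen net point. The list of reference networks does not depend on $R$, and the logarithm of its size is $\lesssim m\log m$.

Suppose the states entering a layer are $\lambda$-Lipschitz in the token, with $\lambda\ge1$. Then the outgoing states are $(\Lambda\lambda)^C$-Lipschitz. For the transformer this follows from Proposition 3.2. For reference and covariance networks it follows from $\|\operatorname{Cov}(v,k)\|_{\rm op}\le\sigma(v)\sigma(k)$, whatever the biases. So all states, queries, keys and values have Lipschitz constants $\lesssim1$, and all their covariances have operator norms $\lesssim1$.

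Apply Lemma A.1, after rescaling, to every query map and key–value pair of every reference network. Do this both for $z$ and for the Gaussian vector with the same covariance. In the lemma, replace $s$ by some $s'\lesssim s+m\log m$ large enough for a union bound. With probability at least $1-e^{-s}$, all these maps satisfy

$$\|\mathbb E_\nu\hat q-\mathbb E_\gamma\hat q\|+\|\operatorname{Cov}_\nu(\hat v,\hat k)-\hat C\|_F\lesssim\eta\sqrt d\qquad\text{for }\nu\in\{P,\gamma_R\},\tag{15}$$

where $\eta=J^{-1/2}+J^C\zeta^c$. Here we used $1/d\le\zeta\le1$. Choose $J$ to be a sufficiently small power of $1/\zeta$, rounded up. Then $\eta\le C\zeta^{c'}$ for some $c'>0$.

Fix an $R$ for which (15) holds, and fix any admissible $\mu$.

**Step 3: the transformer follows a reference network.** Choose $\hat\mu$ within distance 1 of $\mu$. For each head of the transformer, with output $a$, choose $\hat b$ within distance 1 of $\mathbb E_Pa$. We show by induction over layers that the context and query states satisfy

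$$\|h-\hat h\|_{L^2(P)}\lesssim\eta\sqrt d.\tag{16}$$

This holds at the embedding, since $\eta\sqrt d\ge1$ when $c\le1/2$.

Suppose it holds at the input of a layer. For one head, put $C_P=\operatorname{Cov}_P(v,k)$. By (8), (15) and the induction hypothesis,

$$\|C_P-\hat C\|_F\lesssim\eta\sqrt d.$$

Let a superscript $\circ$ denote centering under $P$. Proposition 3.2 gives $a=\mathbb E_Pa+C_Pq^\circ+r$ with $\|r\|_{L^2(P)}\lesssim1$. Therefore

$$a-\hat a=(\mathbb E_Pa-\hat b)+r+(C_P-\hat C)q^\circ+\hat C(q-\hat q)^\circ+\hat C(\mathbb E_\gamma\hat q-\mathbb E_P\hat q).$$

The first two terms have norm $\lesssim1$. The third has norm at most $\|C_P-\hat C\|_F\,\sigma(q)$. The fourth is controlled by the induction hypothesis, and the fifth by (15). So $\|a-\hat a\|_{L^2(P)}\lesssim\eta\sqrt d$. Since $\Phi$ is Lipschitz and $H\le\Lambda$, (16) passes to the next layer.

**Step 4: restoring the exact mean and covariance.** Define a third network, marked by checks. It uses the true $\mu$, and its heads output

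$$\check a=\hat b+\check C(\check q-\mathbb E_\gamma\hat q),\qquad\check C=\operatorname{Cov}_{\gamma_R}(\check v,\check k).$$

This is the covariance network (3), with task vectors $b=\hat b-\check C\,\mathbb E_\gamma\hat q$.

We show by induction that $\|\check h-\hat h\|_{L^2(\nu)}\lesssim\eta\sqrt d$ for both $\nu=P$ and $\nu=\gamma_R$. This holds at the embedding. The hypothesis for $\gamma_R$, together with (8) and (15), gives $\|\check C-\hat C\|_F\lesssim\eta\sqrt d$. For either $\nu$,

$$\check a-\hat a=\check C(\check q-\hat q)+(\check C-\hat C)(\hat q-\mathbb E_\nu\hat q)+(\check C-\hat C)(\mathbb E_\nu\hat q-\mathbb E_\gamma\hat q).$$

Each term has $L^2(\nu)$ norm $\lesssim\eta\sqrt d$, by the induction hypothesis, the Frobenius bound, and (15), respectively. This completes the induction.

Each induction loses a factor $\Lambda^{C^L}$ per layer, and the product of $L$ such factors has the same form with a larger $C$. Combining this step with (16) proves (4). □

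## B PROOFS OF SECTION 4

### B.1 Proof of Theorem 4.1

Keep the notation of §A.4, and absorb $R_0$ into $A$ and $B$ as well. For a reference network with prediction $y^{\rm ref}$, define

$$\ell(u)=\|y^{\rm ref}(u)-B(\hat\mu+u)\|.$$

These functions do not depend on $R$ and have Lipschitz constants $\lesssim1$. Include them in the union bound leading to (15). Then $|\mathbb E_P\ell-\mathbb E_{\gamma_R}\ell|\lesssim\eta\sqrt d$. The Poincaré inequality also gives $\operatorname{Var}_{\gamma_R}\ell\lesssim1$.

Take the reference network selected in Step 3. By (16), each of the following inequalities holds up to an additive error $\lesssim\eta\sqrt d$:

$$\sqrt{d\,\mathrm{Risk}}\ \ge\ \|\ell\|_{L^2(P)}\ \ge\ \mathbb E_P\ell\ \ge\ \mathbb E_{\gamma_R}\ell\ \ge\ \|\ell\|_{L^2(\gamma_R)}.$$

The function $y^{\rm ref}(u)-B\hat\mu$ depends on $u$ only through $Au$. Under a Gaussian law, the best predictor of $Bu$ from $Au$ is affine. The optimal affine risk depends only on the covariance, which $P$ and $\gamma_R$ share. Hence $\|\ell\|_{L^2(\gamma_R)}^2\ge d\,\mathrm{Risk}_{\rm lin}$. □

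### B.2 Proof of Corollary 4.2

**Lower bound.** The rotation $W=UO^\top$ is independent of $O$. Condition on $W$. With $g\sim N(0,I_d)$, a demonstration is $(Og,WO\varphi(g))$. Absorb $W$ into the embedding and the target map, and put

$$R=O,\qquad z=\big(g,\ \varphi(g)-\mathbb E\varphi(g)\big),\qquad\mu=\big(0,\ O\,\mathbb E\varphi(g)\big).$$

The covariance blocks of $z$ are multiples of the identity, so Assumption 3.3 holds. The dependence of $\mu$ on $O$ is allowed, because Theorem 4.1 holds for all $\mu$ simultaneously.

The rows of $z$ are independent, so $\mathrm{Risk}_{\rm lin}$ equals the stated limit. Apply Theorem 4.1 with $s=d$ and take expectations.

**Upper bound.** Let $\Pi$ be the projection onto a ball of radius $C_\varphi\sqrt m$, with $C_\varphi$ large enough that the radius exceeds $\mathbb E\|x\|$ and $\mathbb E\|y\|$. By the Poincaré inequality, $\Pi$ changes $x$ and $y$ by $O(1)$ in $L^2$.

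Use one head with $q=k=\Pi x$ and $v=\Pi y$. By Proposition 3.2 and (8), its output satisfies

$$\|a-\mathbb Ea-\operatorname{Cov}(y,x)x\|_2=O(1).$$

In the second layer, a head with zero query and value $(\Pi y-a)/\sqrt m$ returns $\mathbb E\Pi y-\mathbb Ea$. This value has norm $O(\sqrt m)$, so it is admissible. Adding the two head outputs gives the best affine predictor, up to $O(1)$ in $L^2$. Any remaining layers act as the identity.

For the ReLU, the variance is $1/2-1/(2\pi)$ and the linear coefficient is $1/2$. □

## C PROOF OF SECTION 5

*Proof of Proposition 5.1.* We first describe the computation without the norm constraint on $Q,K,V$.

**Extracting the quadratic component.** Tilting $N(0,I_d)$ by $e^{\langle\theta,x\rangle}$ shifts it by $\theta$. Put $\xi=O^\top x$. A head with $q=k=x$ and $v=y$ therefore returns

$$a=\sqrt m\,e^{-1/2}\,U\cos(\xi/\sqrt m).$$

In a second layer, a head with zero query and value $a/\sqrt m$ returns $\mathbb Ea$. Store $r=a-\mathbb Ea$. Taylor's formula gives, with squares taken coordinatewise,

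$$\Big\|\sqrt m\,r+\tfrac12e^{-1/2}\,U(\xi^2-\mathbf 1)\Big\|_2=O(\sqrt d/m).$$

The function $-\frac12e^{-1/2}(g^2-1)$ is the quadratic Hermite component of $\cos g$, and its variance is $e^{-1}/2$. Another zero-query head supplies $\mathbb Ey$. The prediction $\mathbb Ey+\sqrt m\,r$ then has the stated limiting risk. It remains to multiply $r$ by $\sqrt m$, which is at most $d$ for large $d$.

**Amplification in (a).** Use $\lceil1/\alpha\rceil$ tokenwise multiplications, each by a factor of at most $d^\alpha$.

**Amplification in (b).** A head with $q=k=v=\lambda x$ returns $\lambda^3x$. Start from a suitable $\lambda\in[2,8)$. After $O(\log\log d)$ layers, the state contains $\lambda_*x$ with $\lambda_*=\sqrt{m/d}$.

For any $\lambda\le\lambda_*$, a head with $k=v=\lambda x$ and query $u$ returns $\lambda^2u$. Since $\lambda_*^2\ge d^\alpha$, a further $\lceil1/\alpha\rceil$ such heads multiply $r$ by $\sqrt m$. All tokenwise maps have bounded Lipschitz constants.

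**Enforcing the norm constraint.** Project every query, key and value onto the ball of radius $2\sqrt m$. Tokens with $\|x\|>2\sqrt d$ have probability at most $e^{-d/2}$. All scores are $O(\sqrt m)=o(d)$, so these tokens receive total attention $e^{-\Omega(d)}$. The same is true in the Gaussian computations above, evaluated at the projected queries, because every tilt shifts $x$ by $o(\sqrt d)$.

On the remaining tokens, the projection does not change the intended keys and values. Each layer is $\operatorname{poly}(d)$-Lipschitz in the supremum norm over these tokens, so the accumulated error stays exponentially small.

The projection can change only the queries of the final amplifying heads in (b), which it shrinks. Since $\|\sqrt m\,r\|$ has $L^4$ norm $O(\sqrt d)$, this happens with probability $O(d^2/m^2)=o(1)$ and changes the risk by $o(1)$. Finally, the output is always bounded by $\operatorname{poly}(d)$, so query tokens with $\|x\|>2\sqrt d$ also contribute $o(1)$. □
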